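# A Short Proof Of The Bias Bounds For Generative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generative model cannot match the distribution of the data, unlabelled samples pull its maximum likelihood fit away from the supervised solution. Fox-Roberts and Rosten (2014) bounded this effect. They showed that the limiting Kullback-Leibler divergence grows monotonically as labels become scarcer, never exceeds that of the unsupervised solution, and is at most the supervised optimum divided by the labelled fraction. We derive all three statements at once from a single double inequality, without their intermediate local bounds. The only probabilistic calculation is one expectation, which also proves that their reweighted likelihood is unbiased. The argument is self-contained, permits continuous labels, and gives a slightly stronger upper bound. A model with two parameter values shows that the constant cannot be improved.

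**Keywords:** semi-supervised, generative model, misspecification, Kullback-Leibler, bias

## 1. Introduction

Features are often much cheaper to collect than labels. A typical data set therefore holds $N$ features $x_i$, with the label $y_i$ available only for $i$ in some subset $I$ of size $N_L$. The obvious way to fit a generative model $P(x,y|\theta)$ to such data is to maximise

$$\prod_{i\in I}P(x_i,y_i|\theta)\prod_{i\notin I}P(x_i|\theta). \tag{1}$$

If the model is misspecified, this can be worse than discarding the unlabelled samples, however much data there is.

The main result of Fox-Roberts and Rosten (2014) says how much worse. Write $J(\theta)$ and $C(\theta)$ for the Kullback-Leibler (KL) divergences of the model's joint and conditional distributions from the true ones. Let $p>0$ be the probability that a sample is labelled, and let $\theta^\star$, $\theta^\star_S$ and $\theta^\star_U$ be optima of the limiting supervised, semi-supervised and unsupervised objectives. Then

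$$J(\theta^\star)\le J(\theta^\star_S)\le\min\left(\frac{J(\theta^\star)}{p},\,J(\theta^\star_U)\right). \tag{2}$$

Moreover $C(\theta^\star_S)\le C(\theta^\star_U)$, and neither $J(\theta^\star_S)$ nor $C(\theta^\star_S)$ can decrease when $p$ is lowered. These statements are their Theorems 7, 8 and 9, each of which has its own proof. Their Theorem 10 then removes the bias by reweighting the likelihood.

This paper shows that the three theorems are one statement with a proof of a few lines. When the labelled fraction falls from $p$ to $q$, the optimum gives up some conditional fit in exchange for marginal fit. Optimality forces the rate of exchange to lie between $q$ and $p$. Because the rate is at most 1, the exchange never improves the joint fit. Because it is at least $q$, and there is only so much marginal fit to be gained, the loss is bounded.

Section 3 makes this precise, and Section 4 obtains the unbiased estimator from the same starting point. No result of the earlier paper is assumed.

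## 2. Previous Work

Cozman et al. (2003) identified the large-sample limit of the objective in Equation (1) as a convex combination of the supervised and unsupervised expected log likelihoods. They concluded that under misspecification the optimum generally moves with the labelled fraction. Yang and Priebe (2011) studied the resulting degradation by comparing the supervised and unsupervised limits.

The closest work is that of Fox-Roberts and Rosten (2014), whose proof of Equation (2) is the only one we know of. They first express the limiting objective as a divergence, then split the defining integral to obtain local bounds at each fixed $\theta$. The factor $1/p$ comes from chaining these bounds. Monotonicity takes two further eliminations, one for $J$ using the odds $p/(1-p)$, and one for $C$. The comparison with $\theta^\star_U$ is a separate argument again. Both halves of our Equation (10) already occur in their proof of Theorem 8, where they are used only for the monotonicity of $C$. Our observation is that this pair implies all the other conclusions too, so that the remaining arguments can be dropped.

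Comparing two minimisers through their optimality inequalities is a classical device. It underlies the monotonicity lemma for penalty methods (Luenberger and Ye, 2008, Chapter 13), and we claim no novelty for it. The semi-supervised objective is written in penalty form, as the joint divergence plus a multiple of the marginal one, by Sun et al. (2017).

### 2.1 Reweighted Objectives

Likelihoods with separate exponents on their conditional and marginal factors were studied by McCallum et al. (2006), and applied to semi-supervised learning by Druck et al. (2007). The exponent $N_L/N$ used in Section 4, and the idea of justifying it by averaging the two factors separately, are due to Fox-Roberts and Rosten (2014). Schmutz et al. (2023) give exactly unbiased semi-supervised risk estimates for general losses.

## 3. Global Bounds From A Single Inequality

We fix the setting, compute one expectation, and then prove the main theorem.

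### 3.1 Notation And Conditions

The true distribution $P(x,y)$ and the models $P(x,y|\theta)$ are densities with respect to a product of $\sigma$-finite measures on $\mathcal X\times\mathcal Y$, so labels may be discrete or continuous. The parameter ranges over an arbitrary non-empty set. For each sample we observe $(X,Z)$, where $Z=Y$ if the sample is labelled and $Z$ is a special symbol $U$ otherwise.

**Condition 1** *The pairs $(x_i,y_i)$ are independent draws from $P(X,Y)$. Each keeps its label with probability $p$, independently of everything else.*

**Condition 2** *The model $P(X,Z|\theta)$ is obtained from $P(X,Y|\theta)$ by the same labelling mechanism, with the same $p$.*

These restate Conditions 1–3 of Fox-Roberts and Rosten (2014), who write $P(\bar U)$ for $p$.

#### 3.1.1 Divergences

For $(X,Y)$ drawn from the true distribution, put

$$L_X=\log\frac{P(X)}{P(X|\theta)},\qquad L_{Y|X}=\log\frac{P(Y|X)}{P(Y|X,\theta)}.$$

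Where $P(x|\theta)=0$, fix any conditional density $P(y|x,\theta)$. The marginal, conditional and joint KL divergences are

$$M(\theta)=E[L_X],\qquad C(\theta)=E[L_{Y|X}],\qquad J(\theta)=E[L_X+L_{Y|X}].$$

Each of the two log ratios $L$ satisfies $L\ge 1-e^{-L}$, and $E[e^{-L}]\le1$ because model densities integrate to one. Hence $L$ has an integrable negative part and a non-negative mean, giving

$$M,C\in[0,\infty],\qquad J=M+C. \tag{3}$$

The semi-supervised divergence is $S_p(\theta)=KL\big(P(X,Z)\,\|\,P(X,Z|\theta)\big)$. We take $0\cdot\infty=0$.

### 3.2 Weighted Likelihoods Expressed As Divergences

For a weight $w>0$, which may depend on $I$, consider

$$W_w(\theta)=\prod_{i\in I}P(y_i|x_i,\theta)\prod_{i=1}^N P(x_i|\theta)^w. \tag{4}$$

The case $w=1$ is Equation (1). Let $W_w^0$ be the same product formed from the true densities, and set $\Lambda_w(\theta)=\log\big(W^0_w/W_w(\theta)\big)$. As $W^0_w$ is almost surely positive and finite, maximising $W_w$ is the same as minimising $\Lambda_w$.

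**Lemma 3** *Under Conditions 1 and 2, for every $\theta$,*

$$E[\Lambda_w\mid I]=N_L\,C+wN\,M \tag{5}$$

*and*

$$S_p=E[\Lambda_1]/N=M+pC. \tag{6}$$

**Proof** The variable $\Lambda_w$ is a sum of $N_L$ copies of $L_{Y|X}$ and $N$ copies of $wL_X$, and the samples are independent of $I$. This gives Equation (5). Since $E[N_L]=pN$, it follows that $E[\Lambda_1]/N=M+pC$ for every $N$. When $N=1$ this expectation is $S_p$, because the labelling probabilities cancel in $P(X,Z)/P(X,Z|\theta)$ to leave $e^{\Lambda_1}$. ■

So standard semi-supervised learning minimises an unbiased estimate of $S_p$. Supervised and unsupervised learning are the endpoints of the same family, $S_1=J$ and $S_0=M$, and need no separate treatment.

### 3.3 Global Bounds

**Theorem 4** *Assume Conditions 1 and 2, and that $J$ is not identically infinite. Let $0\le q<p\le1$, and let $\theta_p$ and $\theta_q$ be any minimisers of $S_p$ and $S_q$. Then*

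$$C(\theta_p)\le C(\theta_q),\qquad J(\theta_p)\le J(\theta_q), \tag{7}$$

*and if $q>0$,*

$$J(\theta_q)\le C(\theta_p)+\frac{M(\theta_p)}{q}\le\frac{J(\theta_p)}{q}. \tag{8}$$

**Proof** Some $\theta$ has $M$ and $C$ finite, so both minima are finite. If $q=0$ and $C(\theta_q)=\infty$ there is nothing to prove. In every other case the differences

$$m=M(\theta_p)-M(\theta_q),\qquad c=C(\theta_q)-C(\theta_p) \tag{9}$$

are finite, and $J(\theta_q)-J(\theta_p)=c-m$. By Equation (6), the statements $S_q(\theta_q)\le S_q(\theta_p)$ and $S_p(\theta_p)\le S_p(\theta_q)$ read

$$qc\;\le\; m\;\le\; pc. \tag{10}$$

As $q<p$ we have $c\ge0$, and as $p\le1$ we then have $m\le c$. This is Equation (7). If $q>0$, then

$$c-m\le(1/q-1)\,m\le(1/q-1)\,M(\theta_p).$$

Adding $J(\theta_p)$ gives the first inequality of Equation (8), and the second holds because $C\ge0$. ■

Each theorem of Fox-Roberts and Rosten (2014) is now a choice of the two fractions, written here in their notation.

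| Their result | $p$ | $q$ | Conclusion |
|---|---|---|---|
| Theorem 7 | $1$ | $P(\bar U)$ | $J(\theta^\star)\le J(\theta^\star_S)\le J(\theta^\star)/P(\bar U)$ |
| Theorem 8 | $P_1(\bar U)$ | $P_2(\bar U)$ | $J(\theta^\star_{S1})\le J(\theta^\star_{S2})$ and $C(\theta^\star_{S1})\le C(\theta^\star_{S2})$ |
| Theorem 9 | $P(\bar U)$ | $0$ | $J(\theta^\star_S)\le J(\theta^\star_U)$ and $C(\theta^\star_S)\le C(\theta^\star_U)$ |

In the first row the remaining case $P(\bar U)=1$ is an equality, since both parameters then minimise $J$. The last row holds for every minimiser of $M$, and so for the one with least $C$, which is their $\theta^\star_U$. The first and last rows together give Equation (2).

**Remark 5** *The finiteness assumption loses nothing. If $J$ is identically infinite, every inequality above involving $J$ reads $\infty\le\infty$ and remains true. The inequalities for $C$ can then fail: if $M\equiv\infty$ and $C$ is not constant, every parameter is a minimiser. The original proofs exclude this case implicitly by subtracting divergences.*

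The middle term of Equation (8) strengthens the original bound to

$$J(\theta^\star_S)\le C(\theta^\star)+\frac{M(\theta^\star)}{P(\bar U)}.$$

Only the marginal part of the supervised error is amplified. In particular, if the supervised optimum models the features exactly, then unlabelled data do not raise the limiting joint divergence, however poor the conditional model is.

### 3.4 Summary

The whole argument consists of three steps.

- The limiting objective is $M+pC$, by linearity of expectation.
- Optimality at two labelled fractions says that $qc\le m\le pc$.
- This gives monotonicity of both divergences, the unsupervised bound and the factor $1/q$.

The local bounds $pJ\le S_p\le J$ of the earlier paper (its Theorem 5) were not needed as a separate stage. They follow from Equations (3) and (6) by comparing coefficients.

## 4. The Unbiased Estimator

Equation (5) also shows how to remove the bias: the coefficients of $C$ and $M$ should be made equal. This is Theorem 10 of Fox-Roberts and Rosten (2014).

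**Theorem 6** *Under Conditions 1 and 2 with $p>0$, the maximisers of*

$$\prod_{i\in I}P(y_i|x_i,\theta)\Big(\prod_{i=1}^N P(x_i|\theta)\Big)^{N_L/N} \tag{11}$$

*are the minimisers of an asymptotically unbiased estimator $\hat J(\theta)$ of $J(\theta)$. Given any value $N_L\ge1$, the estimator is exactly unbiased.*

**Proof** For $N_L\ge1$ take $w=N_L/N$ and $\hat J=\Lambda_w/N_L$. Equation (5) gives $E[\hat J\mid I]=C+M=J$. For $N_L=0$ the objective is the constant 1, and we take $\hat J=0$. Therefore $E[\hat J]=\big(1-(1-p)^N\big)J$, which tends to $J$ as $N\to\infty$. ■

As in the original statement, it is the estimate of the divergence at each $\theta$ that is unbiased, rather than the fitted parameter.

## 5. Demonstration Of Tightness

Theorem 4 uses no property of $M$ and $C$ beyond non-negativity, so one might hope that a longer argument would give a better constant. The following example rules this out.

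Let $X$ be uniform on $[0,1]$, and let the binary label $Y$ always equal 0. For $\theta=(a,b)$ with $a,b\ge0$, let the model make $X$ uniform on $[0,e^a]$ and, independently, set $Y=0$ with probability $e^{-b}$. Then $M(\theta)=a$ and $C(\theta)=b$. By restricting $\theta$, any non-empty set of non-negative pairs $(M,C)$ can thus be realised.

Given $0<q<p\le1$, allow only the parameters $(1,0)$ and $(0,b)$, where $1/p<b<1/q$. Since $qb<1<pb$, the unique minimisers are $\theta_p=(1,0)$ and $\theta_q=(0,b)$. Hence $J(\theta_q)/J(\theta_p)=b$, which can be arbitrarily close to $1/q$. The constant in Equation (8) is therefore best possible for every such pair of fractions, and taking $p=1$ shows the same for Equation (2).

## 6. Conclusions

We have proved the global bias bounds of Fox-Roberts and Rosten (2014), including monotonicity and the unsupervised comparison, from one expectation and one double inequality. The same expectation gives their unbiased estimator. The underlying facts are the ones they used, namely the chain rule, non-negativity and optimality. The simplification is that one comparison of two minimisers replaces the local bounds and three separate proofs. Since the labels were never assumed to be discrete, the results also hold for regression, an extension that they left to future work.
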